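# Accelerated Federated Statistical Recovery with Dimension-Free Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse or low-rank model has a short description, yet federated algorithms that recover it usually exchange dense vectors. We study how many bits are needed. Suppose that arbitrarily heterogeneous clients hold smooth, (restricted) strongly convex losses with condition number $\kappa$, and that the average loss is minimized at an $s$-sparse vector in $\mathbb R^p$. We give an algorithm that uses $\tilde O(\sqrt\kappa)$ rounds and $\tilde O(s)$ bits per client per round. It extends to low-rank matrices, to any model class of small metric entropy, and to noisy empirical losses. We prove that every protocol needs $\Omega(s\sqrt\kappa)$ bits per client, for any number of clients from $2$ to $p$. We also prove that, for general losses, this optimum requires exponentially many local gradient evaluations. With polynomially many, the complexity is $\tilde\Theta(s\kappa)$. For least squares with bounded coordinate-wise condition number, convex programming attains $\tilde O(s\sqrt\kappa)$.

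## 1 Introduction

In Federated Learning (FL), $K$ clients hold losses $\mathcal L_k:\mathbb R^p\to\mathbb R$ and communicate through a server. Bao et al. (2022) studied statistical recovery in this setting. The goal is to estimate a sparse or low-rank parameter $w^*$ that is stationary, up to sampling noise, for
$$\mathcal L(w)=\sum_{k=1}^K\pi_k\mathcal L_k(w),\qquad \pi_k>0,\quad \sum_k\pi_k=1 .$$
Their multi-stage dual averaging method reaches the optimal statistical precision when each local loss is restricted strongly convex. The structure of $w^*$ improves the error of that method, but every message still has $p$ entries. We ask whether messages can be as short as the description of $w^*$ while the number of rounds stays at the accelerated order $\sqrt\kappa$.

Heterogeneity makes this difficult. The local gradients at $w^*$ are dense and cancel only on average, so clients cannot simply truncate them. Linear sketches preserve the cancellation, but their noise is proportional to the norm of the average gradient. This noise cancels the benefit of acceleration and leads to about $s\kappa$ bits.

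Our approach rests on one observation. Although $\nabla\mathcal L_k(w^*)$ is dense, client $k$ knows that it lies in $\{\nabla\mathcal L_k(w):w\in\mathcal W\}$, where $\mathcal W$ is the model class. This set is private, but it is no larger than $\mathcal W$. Each client can therefore decode the common sketch against its own set. The resulting progress is proportional to the squared norm of the average gradient, and it pays for the sketch noise.

**Table 1.** Cost of finding an $s$-sparse minimizer, with logarithmic factors omitted. The third row adapts the cited methods by restarts.

| Method | Bits per client | Local work |
|---|---|---|
| Accelerated gradient; ProxSkip (Mishchenko et al., 2022) | $p\sqrt\kappa$ | polynomial |
| Independent compressors (He et al., 2023) | $p(1+\sqrt{\kappa/K})$ | polynomial |
| Random directions (Dvurechensky et al., 2021) | $\min\{s\kappa,\sqrt{ps\kappa}\}$ | polynomial |
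| Theorem 2.1 (A) | $s\sqrt\kappa$ | exponential |
| Theorem 2.1 (B), least squares | $s\sqrt{\kappa\kappa_1}$ | convex programs |
| Lower bound, Theorem 4.1 | $s\sqrt\kappa$ | unlimited |
| Lower bound, Theorem 4.2 | $s\kappa$ | $(p/s)^{s/100}$ gradients |

Here $\kappa_1\le\kappa$ measures curvature along single coordinates. Related work is discussed in Appendix A. The contributions are as follows.

1. We propose *Sketched Federated Dual Averaging* (S-FedDA). For a model class of description length $H$, it converges in $\tilde O(\sqrt\kappa)$ rounds with $\tilde O(H)$-bit messages in both directions. It needs no bound on heterogeneity.
2. We prove a matching lower bound for sparse models against all randomized interactive protocols.
3. We prove an unconditional trade-off between local computation and communication. Going below $s\kappa$ bits by more than logarithmic factors requires exponentially many gradient evaluations.

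**Notations.** $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\mathcal R^*$ is the dual of a norm $\mathcal R$. The symbols $C,C_i,c_i$ denote positive absolute constants, which $\lesssim$ hides. The notation $\tilde O$ also hides logarithms. Mutual information is measured in nats.

## 2 Accelerated Federated Optimization with Sketches

Clients share random coins and compute with real numbers. We count the bits that they transmit.

**Assumption 1.** The known model class $\mathcal W\subset\{w:\|w\|\le\rho\}$ is compact. A norm $\mathcal R$ satisfies $\mathcal R(w-w')\le\Psi\|w-w'\|$ for all $w,w'\in\mathcal W$.

There are two main examples.

- The *sparse model* consists of the $s$-sparse vectors in the ball, with $\mathcal R=\|\cdot\|_1$ and $\Psi=\sqrt{2s}$.
- The *low-rank model* consists of the $p_1\times p_2$ matrices of rank at most $r$ in the ball, with the nuclear norm and $\Psi=\sqrt{2r}$. Here $p=p_1p_2$, and we write $d=p_1+p_2$.

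**Assumption 2.** Each $\mathcal L_k$ is convex and $L$-smooth, and for all $x,x'$,
$$\mathcal L_k(x)-\mathcal L_k(x')-\langle\nabla\mathcal L_k(x'),x-x'\rangle\ge\tfrac\mu2\|x-x'\|^2-\tau_k\mathcal R^2(x-x').$$
Here $0<\mu\le L$ and $\tau_k\ge0$. The average tolerance $\tau=\sum_k\pi_k\tau_k$ satisfies $\tau\Psi^2\le c_0\mu$ for a sufficiently small $c_0$.

The displayed condition is restricted strong convexity, as used by Agarwal et al. (2012) and Bao et al. (2022). Strongly convex losses have $\tau_k=0$. We require ordinary smoothness, which is stronger than restricted smoothness. Put
$$\kappa=L/\mu,\qquad \eta=(\mu L)^{-1/2},\qquad \gamma=\eta\mu=\kappa^{-1/2},$$
and fix an accuracy $\epsilon\in(0,\rho/2]$.

### 2.1 Sketched Federated Dual Averaging

**The sketch.** To estimate $\bar g=\sum_k\pi_kg_k$, draw fresh public vectors $\phi_1,\dots,\phi_m\sim N(0,I_p)$. Client $k$ rounds each $\pi_k\langle\phi_i,g_k\rangle$ to a neighboring point of the grid $(\mu\epsilon/K)\mathbb Z$, independently and without bias. It sends the grid indices modulo $2^b$. The server broadcasts their $m$ sums, which are read as signed integers. Unless a sum overflows, everyone obtains
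$$\hat g=\frac1m\sum_{i=1}^m\big(\langle\phi_i,\bar g\rangle+e_i\big)\phi_i,\qquad |e_i|\le\mu\epsilon,\quad \mathbb E[e_i\mid\phi_i]=0. \tag{1}$$

**The proximal operators.** The dual of a seminorm $\mathcal N$ is $\mathcal N^\circ(u)=\sup\{\langle z,u\rangle:\mathcal N(z)\le1\}$, which may be infinite. Each stage uses a public seminorm $\mathcal N_0$ and private seminorms $\mathcal N_1,\dots,\mathcal N_K$. Define
$$\psi_k(u)=\|u\|^2+\tfrac12\mathcal N_k^\circ(u)^2,\qquad \operatorname{Prox}_k(z)=\arg\min_u\{\psi_k(u)-\langle z,u\rangle\}.$$

**Algorithm 1: S-FedDA**

1. Choose $c\in\mathcal W$ and set $y_k^0=\nabla\mathcal L_k(c)$. Run steps 2–7 for $M$ stages and return the final $c$.
2. Set $z_0=z_1=\dots=z_K=0$, $w=c$ and $y_k=y_k^0$. Run steps 3–6 for $T$ rounds.
3. Client $k$ finds a point $x_k$ at which
$$x\mapsto\mathcal L_k(x)+2\tau_k\mathcal R^2(x-c)-\langle y_k,x\rangle+\frac{\|x-w\|^2}{2\eta}$$
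has a subgradient of norm at most $\mu\epsilon$.
4. The clients sketch $g_k=y_k+(w-x_k)/\eta$ and obtain $\hat g$.
5. Everyone sets $z_0\leftarrow z_0-\eta\hat g$ and $w^+=c+\operatorname{Prox}_0(z_0)$.
6. Client $k$ sets $z_k\leftarrow z_k-(x_k-w^+)-\beta\eta\hat g$ and $y_k\leftarrow y_k^0+\operatorname{Prox}_k(z_k)/\eta$. Then $w\leftarrow w^+$.
7. Let $\bar w$ and $d_k$ be the stage averages of $w$ and $\nabla\mathcal L_k(x_k)$ from step 3. Replace $c$ by a nearest point of $\mathcal W$ to $\bar w$, and reset $y_k^0$ as described below.

For a finite set $A$ and an even integer $q$, let $\mathcal N_A(z)=(\sum_{a\in A}\langle z,a\rangle^q)^{1/q}$. The algorithm has three versions. In each, $H_0=C_0H$, with $C_0$ from Lemma B.1.

**(A) Any model class.** Replace $\mathcal W$ in the algorithm by an $(\epsilon/\kappa)$-net $\mathcal W_0\subset\mathcal W$. Let $H=1+\log|\mathcal W_0|$ and $q=2\lceil H\rceil$. The seminorms $\mathcal N_0$ and $\mathcal N_k$ have the form $\mathcal N_A$, where $A$ consists of the normalized nonzero vectors in, respectively,
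$$\{x-c:x\in\mathcal W_0\}\qquad\text{and}\qquad\{\nabla\mathcal L_k(x)-y_k^0:x\in\mathcal W_0\}.$$
Take $\beta=8H_0/m$ and reset $y_k^0=d_k$.

**(B) Least squares.** Suppose $\mathcal L_k$ is quadratic with Hessian $Q_k$.

- In the sparse model, let $H=s\log(ep)$ and $\mathcal N_0=\Psi\|\cdot\|_q$, with $q=2\lceil\log(ep)\rceil$.
- In the low-rank model, let $H=rd\log(ed)$, and let $\mathcal N_0$ be $\Psi$ times the Schatten $q$-norm, with $q=2\lceil\log(ed)\rceil$.

Choose $\kappa_1\in[1,\kappa]$ such that $\langle a,Q_ka\rangle\le\kappa_1\mu$ for all $k$ and all coordinate vectors $a$, respectively all unit rank-one matrices $a$. Take $\mathcal N_k(z)=\mathcal N_0(\eta Q_kz)$ and $\beta=8H_0/m$. Reset $y_k^0=\nabla\mathcal L_k(\tilde x_k)$, where
$$\tilde x_k\in\arg\min_x\big\{\mathcal N_0^\circ(x-c)^2+\eta^2\|\nabla\mathcal L_k(x)-d_k\|^2\big\}.$$

**(C) Gradient access.** For general losses in either of the two models, use $H$ and $\mathcal N_0$ from (B). Take $\beta=0$ and $\psi_k(u)=\|u\|^2$ for $k\ge1$, and reset $y_k^0=d_k$.

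Version (A) enumerates the net. Versions (B) and (C) use only convex programs of polynomial size and truncation of entries or singular values. Proximal gradient descent solves step 3 at a linear rate, so (C) needs only polynomially many gradient evaluations.

### 2.2 Main Results for S-FedDA

**Theorem 2.1.** *Let Assumptions 1 and 2 hold. Fix any $w^*\in\mathcal W$, and put $\lambda=\mathcal R^*(\nabla\mathcal L(w^*))$ and $G=\|\nabla\mathcal L(w^*)\|$. Suppose that*
$$m\ge CH\ \text{ in (A)},\qquad m\ge CH\sqrt{\kappa_1}\ \text{ in (B)},\qquad m\ge CH\sqrt\kappa\ \text{ in (C)}.$$
*Take $T=\lceil C_1\sqrt\kappa\rceil$, $M=\lceil\log_2(\kappa\rho^2/\epsilon^2)\rceil$ and $b=\lceil C\log(K\kappa m\rho/\epsilon)\rceil$. Then S-FedDA uses $MT$ rounds of $mb$-bit messages, and its output satisfies*
$$\mathbb E\|\hat w-w^*\|^2\lesssim\epsilon^2+\frac{\Psi^2\lambda^2}{\mu^2}+\frac{H}{m\sqrt\kappa}\cdot\frac{G^2}{\mu^2}. \tag{2}$$
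*In (A), $\Psi\lambda$ may be replaced by $\min\{\Psi\lambda,G\}$.*

The proof is in Appendix B.2.

**Remark 2.1.** If $w^*$ minimizes $\mathcal L$, only the first term of (2) remains, and (A) uses $\tilde O(H\sqrt\kappa)$ bits per client. Standard covering bounds give $H=\tilde O(s)$ for sparse vectors and $H=\tilde O(rd)$ for low-rank matrices (Candès and Plan, 2011). Heterogeneity does not enter even the logarithms, because only the sums have to avoid overflow.

## 3 Federated Statistical Recovery

Now let $\mathcal L_k$ be an empirical loss on $n_k$ samples, with all $N=\sum_kn_k$ samples independent. Let $w^*\in\mathcal W$ be a stationary point of the weighted population loss. The local population losses may have different, dense minimizers. Write $\mathcal A$ for the event that Assumption 2 holds.

**Corollary 3.1.** *Both guarantees below hold after $\tilde O(\sqrt\kappa)$ rounds.*

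1. *Suppose $\pi_k=n_k/N$ and every sample gradient at $w^*$ has variance at most $\sigma^2$ in Euclidean norm. With $\tilde O(H\sqrt\kappa)$ bits per client, version (A) achieves*
$$\mathbb E\big[\|\hat w-w^*\|^2\mathbf 1_{\mathcal A}\big]\lesssim\frac{\sigma^2}{\mu^2N}.$$
2. *In the sparse or low-rank model, fix data in $\mathcal A$ and a number $\lambda_{\rm opt}\ge\lambda$. Version (A) reaches root mean squared error $O(\Psi\lambda_{\rm opt}/\mu)$ with $\tilde O(p+H\sqrt\kappa)$ bits per client. For least squares, version (B) does so with $\tilde O(p+H\sqrt{\kappa\kappa_1})$ bits.*

*Proof.* For the first part, independence gives $\mathbb EG^2\le\sigma^2/N$. Apply (2) with $\epsilon=\sigma/(\mu\sqrt N)$.

For the second part, $G^2\le p\lambda^2$ in the sparse model and $G^2\le\min(p_1,p_2)\lambda^2$ in the low-rank model. In both cases $HG^2\le\tilde O(p)\Psi^2\lambda^2$. Apply (2) with $\epsilon=\Psi\lambda_{\rm opt}/\mu$, and increase $m$ by $\tilde O(p/\sqrt\kappa)$.

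If either choice of $\epsilon$ exceeds $\rho/2$, any point of $\mathcal W$ suffices. ∎

The first part is linear speedup with communication that depends only logarithmically on $p$ in the sparse model. The second part reaches the precision targeted by Bao et al. (2022). When $H\sqrt\kappa\le p$, the whole run costs as much as polylogarithmically many dense gradients. A term linear in $p$ is unavoidable in some noisy regimes (Braverman et al., 2016).

**Sparse linear regression.** If the columns of every local design have mean square at most one, we may take $\kappa_1=\max\{1,\min(\kappa,1/\mu)\}$. For constant $\mu$, version (B) therefore matches (A). This holds even when high dimension or client-specific mean shifts make $L$ large.

**Low-rank matrix estimation.** The same conclusion holds when each local Hessian has curvature $O(\mu)$ along unit rank-one matrices.

## 4 Lower Bounds

Let $\mathcal F(s,\kappa)$ consist of the $K$-tuples of $1$-strongly convex, $\kappa$-smooth functions on $\mathbb R^p$ whose average has an $s$-sparse minimizer $w^*$ with $\|w^*\|\le1$.

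A *$B$-bit protocol* lets each client write at most $B$ bits on a public board. Rounds, randomness and reading the board are free. The protocol *succeeds* if, on every instance, its public output is within $1/6$ of $w^*$ with probability at least $2/3$.

In both theorems we assume
$$s,\kappa\ge C,\qquad p\ge s\kappa\log p,\qquad 2\le K\le p .$$

**Theorem 4.1.** *Every $B$-bit protocol that succeeds on $\mathcal F(s,\kappa)$ has $B\ge s\sqrt\kappa/C$.*

**Theorem 4.2.** *Suppose that each client accesses its loss only through at most $(p/s)^{s/100}$ evaluations of the value and gradient. Then every $B$-bit protocol that succeeds on $\mathcal F(s,\kappa)$ has $B\ge s\kappa/(C\log p)$.*

Versions (A) and (C) match these bounds up to logarithms. The proofs are in Appendices B.3–B.5.

**Remark 4.1.** Theorem 4.1 measures the cost of finding the support. It holds for constant $s$, where a known support would allow a cutting-plane method with logarithmic dependence on $\kappa$. The bound also does not decrease with $K$, in contrast to the second row of Table 1.

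**Remark 4.2.** Curvature at the individual clients is needed for Theorem 2.1. Let $A_1,A_2\subset[n]$ intersect exactly in $\{j\}$, and put
$$\mathcal L_1(x)=\sum_{i\notin A_1}x_i^2+\frac1n\Big(\sum_ix_i-1\Big)^2,\qquad \mathcal L_2(x)=\sum_{i\notin A_2}x_i^2 .$$
The sum is minimized at the $j$-th coordinate vector. Since $x_j^2\le2(\sum_ix_i)^2+2n\sum_{i\ne j}x_i^2$, its condition number is at most $9n$. Finding $j$ costs $\Omega(n)$ bits by the lower bound for unique disjointness (Razborov, 1992). So if only the average loss is strongly convex, $\Omega(\kappa)$ bits are needed already for $s=1$.

## 5 Conclusion

In high dimension, finding a sparse minimizer of heterogeneous, smooth, strongly convex losses takes $\tilde\Theta(s\sqrt\kappa)$ bits per client. With polynomially many gradient evaluations it takes $\tilde\Theta(s\kappa)$. Both costs are attained in $\tilde O(\sqrt\kappa)$ rounds. We have not proved a matching lower bound for low-rank models. We also do not know whether efficient least-squares algorithms can avoid the factor $\sqrt{\kappa_1}$.

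## A Related Work

**Federated learning with compression.** Rothchild et al. (2020) accumulate linear sketches at the server. Yue et al. (2023) use the Gaussian estimator in (1), with bounds that depend on the Hessian spectrum. He et al. (2023) characterize linear-span methods with generic unbiased compressors, whose cost remains linear in $p$. Acharya et al. (2019) obtain communication logarithmic in $p$ for identically distributed data. Their fast-rate result has communication polynomial in the sample size. The bit count of version (C) is essentially available from directional methods in $\ell_1$ geometry (Dvurechensky et al., 2021). We include it to match Theorem 4.2.

Several components of S-FedDA are known. The primal-dual iteration follows Chambolle and Pock (2011) and its federated descendants, such as Grudzień et al. (2023). Multi-stage dual averaging under restricted curvature is used by Bao et al. (2022). Squared $q$-norm potentials come from online learning (Gentile, 2003), and modular quantization appears in Davies et al. (2021). The new components are the private seminorms built from each client's gradients and the correction $\beta\eta\hat g$.

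**Communication lower bounds.** Tsitsiklis and Luo (1987) introduced the bit complexity of convex optimization; see Ghadiri et al. (2024) for later results. Arjevani and Shamir (2015) prove $\sqrt\kappa$ round lower bounds for a restricted class of algorithms. Lemma B.3 is a Gaussian adaptation of the gap-$\ell_\infty$ argument of Bar-Yossef et al. (2004), which Price and Woodruff (2011) applied to sparse recovery. Hiding a certificate at an address given by the answer is the cheat-sheet idea of Aaronson et al. (2016) and Anshu et al. (2016). We realize it inside smooth convex functions, where the certificate is a tuple of gradients that sum to zero.

## B Proof of Main Results

### B.1 Moment Bounds for the Sketch

Until the last step of Appendix B.2, we analyze the process without overflow. Condition on the past, and write $\xi=\hat g-\bar g$ and $\upsilon^2=\|\bar g\|^2+\mu^2\epsilon^2$. Then $\mathbb E\xi=0$. Call a seminorm $\mathcal N$ *$h$-stable* if
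$$\mathbb E\,\mathcal N(z+t\xi)^2\le\mathcal N(z)^2+t^2h\upsilon^2/m\qquad\text{for all }z\in\mathbb R^p,\ t\in\mathbb R .$$

**Lemma B.1.** *For a suitable $C_0$, the seminorm $\mathcal N_0$ is $H_0$-stable in all three versions. Each private seminorm is $H_1$-stable, with $H_1=H_0$ in (A) and $H_1=\kappa_1H_0$ in (B).*

*Proof.* Let $q\le m$ be even, and let $A$ contain at most $e^q$ vectors of norm at most $\alpha$. We first show that $\mathcal N_A$ is $O(q\alpha^2)$-stable.

For $a\in A$, the variable $\langle\xi,a\rangle$ is an average of $m$ independent centered variables with subexponential norm $O(\alpha\upsilon)$. By Bernstein's inequality, its $L^j$ norm is $O(\alpha\upsilon\sqrt{j/m})$ for $2\le j\le m$. Hence the even moments of its symmetrization, up to order $q$, are at most those of $\sigma_0\Gamma$. Here $\Gamma\sim N(0,1)$ and $\sigma_0=O(\alpha\upsilon/\sqrt m)$. Jensen's inequality, the binomial formula and Gaussian hypercontractivity give, for real $x$,
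$$\mathbb E(x+t\langle\xi,a\rangle)^q\le\mathbb E(x+t\sigma_0\Gamma)^q\le(x^2+qt^2\sigma_0^2)^{q/2}.$$
Sum over $a$, then apply Jensen's inequality and the triangle inequality in $\ell_{q/2}$:
$$\mathbb E\,\mathcal N_A(z+t\xi)^2\le\mathcal N_A(z)^2+|A|^{2/q}qt^2\sigma_0^2 .$$
This proves the claim and covers (A).

In (B), every coordinate vector or unit rank-one matrix $a$ satisfies
$$\|\eta Q_ka\|^2\le\eta^2L\langle a,Q_ka\rangle\le\kappa_1 .$$
The claim therefore covers the sparse model, with $\alpha=\Psi$ for $\mathcal N_0$ and $\alpha=\Psi\sqrt{\kappa_1}$ for $\mathcal N_k$.

For matrices we use uniform smoothness of Schatten norms (Ball et al., 1994). For $q\ge2$ and a centered random matrix $W$,
$$\mathbb E\|Z+W\|_{S_q}^2\le\|Z\|_{S_q}^2+O(q)\,\mathbb E\|W\|_{S_q}^2 .$$
Our choice of $q$ gives $\|W\|_{S_q}\le e\|W\|_{\rm op}$. Let $Q$ be the identity or $\eta Q_k$. Taking $1/4$-nets of the two unit spheres gives $\|Q\xi\|_{\rm op}\le2\max_a|\langle\xi,Qa\rangle|$, where $a$ ranges over at most $9^d$ unit rank-one matrices. Apply the claim with $z=0$ and exponent $4d\le m$. It bounds $\mathbb E\|Q\xi\|_{\rm op}^2$ by $O(d\upsilon^2/m)$ and $O(\kappa_1d\upsilon^2/m)$, respectively. ∎

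### B.2 Proof of Theorem 2.1

In (A), first replace $w^*$ by a nearest point of $\mathcal W_0$. This moves $w^*$ by at most $\epsilon$ and $\nabla\mathcal L(w^*)$ by at most $\mu\epsilon$. The resulting change in $G$ affects (2) by $O(\epsilon^2)$.

Write $g_k^*=\nabla\mathcal L_k(w^*)$ and $g^*=\sum_k\pi_kg_k^*$. The definitions of the seminorms give
$$\mathcal N_0(g^*)\le e(\Psi\lambda+\mu\epsilon). \tag{3}$$
In (A), the bound (3) also holds with $G$ in place of $\Psi\lambda$.

Fix a stage and condition on its initial state. Define
$$u_0^*=w^*-c,\qquad u_k^*=\eta(g_k^*-y_k^0)\quad(k\ge1),$$
$$\mathcal E_k(z)=\psi_k(u_k^*)+\psi_k^*(z)-\langle z,u_k^*\rangle\ge0 ,$$
where $\psi_k^*$ is the convex conjugate. Using the state at the start of round $t=0,\dots,T-1$, set
$$\Phi_t=\mathcal E_0(z_0)+\sum_k\pi_k\mathcal E_k(z_k),\qquad D_t=\sum_k\pi_k\|x_k-w\|^2,$$
$$S_t=\sum_k\pi_k\big(\|x_k-w^*\|^2+\eta^2\|\nabla\mathcal L_k(x_k)-g_k^*\|^2\big).$$
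Let $\Phi_T$ be the potential after the last round. The initial potential is
$$V:=\Phi_0=\psi_0(u_0^*)+\sum_k\pi_k\psi_k(u_k^*).$$
The next lemma is proved in Appendix C.

**Lemma B.2 (One-step induction relation).** *In every round,*
$$\eta^2\|\bar g\|^2\le3(\eta^2G^2+\Phi_t+D_t). \tag{4}$$
*Moreover, with $\mathbb E_t$ denoting expectation over the current sketch,*
$$\Big(1-\frac1{2T}\Big)\mathbb E_t\Phi_{t+1}\le\Big(1+\frac1T\Big)\Phi_t-\frac\gamma8(S_t+D_t)+\Xi, \tag{5}$$
*where*
$$\Xi=\frac VT+4\eta\tau\Psi^2V+3T\eta^2\mathcal N_0(g^*)^2+\frac{9H_0}{m}\eta^2G^2+2\gamma\epsilon^2 .$$

**One stage.** Dropping the negative term in (5) and iterating gives $\mathbb E\Phi_t\lesssim V+T\Xi$ for all $t\le T$. Summing (5) then yields
$$\mathbb E\bar S\lesssim\frac{V+T\Xi}{\gamma T},\qquad\text{where }\ \bar S=\frac1T\sum_{t<T}(S_t+D_t). \tag{6}$$

**The restart.** Let $c^+$ be the new center and $V^+$ the new initial potential. By convexity and the nearest-point property,
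$$\|c^+-w^*\|^2\le4\|\bar w-w^*\|^2\le8\bar S,\qquad \sum_k\pi_k\eta^2\|d_k-g_k^*\|^2\le\bar S .$$
It remains to bound the dual seminorms of the new vectors $u_k^*$.

In (A), each new $u_k^*$ is a multiple of a unit vector used to define the new $\mathcal N_k$. Hence $\mathcal N_k^\circ(u_k^*)\le\|u_k^*\|$ for all $k\ge0$.

In (B) and (C), $\mathcal N_0^\circ\le\mathcal R/\Psi$, so $\mathcal N_0^\circ(u_0^*)\le\|u_0^*\|$. Nothing more is needed in (C).

In (B), put $\Delta_k^2=\|w^*-c^+\|^2+\eta^2\|g_k^*-d_k\|^2$. Comparing $\tilde x_k$ with $w^*$ shows that both terms in the objective defining $\tilde x_k$ are at most $\Delta_k^2$. Since $u_k^*=\eta Q_k(w^*-\tilde x_k)$, the triangle inequality gives
$$\|u_k^*\|\le2\Delta_k,\qquad \mathcal N_k^\circ(u_k^*)\le\mathcal N_0^\circ(w^*-\tilde x_k)\le2\Delta_k .$$

Thus $V^+\lesssim\bar S$ in all versions. Substituting $\eta=\gamma/\mu$ in (6), we obtain
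$$\mathbb EV^+\lesssim\Big(\frac1{\gamma T}+\frac{\tau\Psi^2}\mu\Big)V+\gamma T\,\frac{\mathcal N_0(g^*)^2}{\mu^2}+\frac{\gamma H_0G^2}{m\mu^2}+\epsilon^2 .$$
Choose $C_1$ large and $c_0$ small, so that the coefficient of $V$ is at most $1/2$. In the first stage, smoothness gives $V\lesssim\kappa\rho^2$. Iterating over $M$ stages and using (3) proves (2), because $\|c-w^*\|^2\le V$.

**Overflow.** We may assume that the right side of (2) is at most $\rho^2$, since otherwise the claim is trivial. The bounds above and (4) then show that $\mathbb E\|\bar g\|^2/(\mu\epsilon)^2\le(\kappa m\rho/\epsilon)^{O(1)}$ in every round. Each of the $mMT$ integer sums has magnitude at most $K(1+|\langle\phi_i,\bar g\rangle|/(\mu\epsilon))$. By Chebyshev's inequality and a union bound, the stated $b$ makes the probability of any overflow at most $\epsilon^2/\rho^2$. The output always lies in $\mathcal W$, so this event adds at most $4\epsilon^2$ to the error. ∎

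### B.3 A Hidden Sparse Signal

Both lower bounds use one distribution. The rescaling $f\mapsto f(\sqrt s\,\cdot)/s$ preserves curvature. We may therefore work with minimizers of norm at most $\sqrt s$ and target error $\sqrt s/6$.

Put $\ell=\log(p/s)$. Taking $C$ large in Section 4 ensures that $\ell\ge28$ and $p\le e^{s\ell/1000}$.

By averaging over the coins, it suffices to consider deterministic protocols on a random instance. We use two standard facts about the transcript $\Pi$.

- The event $\{\Pi=\omega\}$ is an intersection of events, one for each client's input. This is the rectangle property.
- If the inputs of all but $j$ clients are fixed, at most $2^{jB}$ transcripts are possible.

Let $w\in\{0,1\}^p$ have independent Bernoulli$(s/2p)$ entries. Call $w$ *regular* if it has between $s/4$ and $s$ ones. This has probability at least $0.99$. Two regular vectors at squared distance below $s/4$ share more than $s/8$ ones. Hence, for every fixed regular $w'$,
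$$\mathbb P\big(w\text{ regular},\ \|w-w'\|^2<s/4\big)\le2^s(s/2p)^{s/8}\le e^{-s\ell/10}. \tag{7}$$

Independently of $w$, draw independent vectors $Z\sim N(0,\Theta^2I)$ and $\nu_1,\nu_2\sim N(0,\varsigma^2I)$. Define
$$X_1=\tfrac w2+Z+\nu_1,\qquad X_2=\tfrac w2-Z+\nu_2,\qquad X_k=0\quad(k\ge3).$$
Then $\sum_kX_k=w+\nu$, where $\nu=\nu_1+\nu_2$.

Under the *null law* $\mathbb P_0$, client $k$ receives $X_k$ and possibly a private random variable. These private variables are independent of each other and of $(w,Z,\nu_1,\nu_2)$.

For $i=1,2$, let $Y_i=(\Pi,X_i)$. Let $f_i$ be the posterior density of $w$ given $Y_i$, and let $f_i'$ be that of $\nu$ given $(Y_i,w)$. Both densities are taken relative to the prior. The next lemma is proved in Appendix D.

**Lemma B.3.** *If $B\le c_1p\varsigma^2$ and $\Theta$ is large enough, then for $i=1,2$,*
$$\mathbb P_0\big(f_i(w)>e^{s\ell/200}\big)\le0.01,\qquad \mathbb P_0\big(f_i'(\nu)>e^{100(B+2)}\big)\le0.01 .$$

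By (7), the regular vectors in any ball of radius $\sqrt s/6$ have prior mass at most $e^{-s\ell/10}$. Suppose that $\mathcal S_i$ is a set of at most $e^{s\ell/50}$ points determined by $Y_i$. Then Lemma B.3 gives
$$\mathbb P_0\big(w\text{ regular},\ \operatorname{dist}(w,\mathcal S_1\cup\mathcal S_2)\le\sqrt s/6\big)\le0.02+2e^{s\ell(\frac1{200}+\frac1{50}-\frac1{10})}\le0.03. \tag{8}$$

It remains to build losses whose exact minimizer is $w$, without making $w$ easier to find.

### B.4 Proof of Theorem 4.1

Suppose $B<s\sqrt\kappa/C$. Set
$$t^2=\frac{\kappa s}{1000p},\qquad \varsigma^2=\frac{t^2}{16\sqrt\kappa}.$$
Then Lemma B.3 applies. Draw independent $\Gamma_1,\dots,\Gamma_K\sim N(0,t^2I)$, with average $\bar\Gamma$, and define
$$U_k=2\nu+\Gamma_k-\bar\Gamma .$$
We have $\sum_kU_k=2K\nu$. Each $U_k$ is $N(0,\sigma_u^2I)$ with $t^2/2\le\sigma_u^2\le3t^2/2$. Its coordinate-wise correlation $\vartheta$ with $\nu$ satisfies $\vartheta^2=8\varsigma^2/\sigma_u^2\le\kappa^{-1/2}$.

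Under $\mathbb P_0$, each client privately holds a list of $J=\lceil e^{s\ell/40}\rceil$ independent pairs $(w^j,u^j)$, each distributed as $(w,U_k)$. Under the *planted law* $\mathbb P_1$, a uniformly random entry of client $k$'s list is replaced by $(w,U_k)$. Each list has the same marginal law in both cases.

**Step 1: the lists define valid losses.** Discard the entries whose $w^j$ is not regular. Call a list *good* if its remaining entries satisfy, for $i\ne j$,
$$\|w^i-w^j\|^2\ge s/4,\qquad \|u^i\|^2\le4\sigma_u^2p,\qquad \langle u^i,w^j-w^i\rangle\le\sigma_u\sqrt{s\ell}\,\|w^j-w^i\| .$$
By (7) and Gaussian tail bounds, some list fails to be good with probability at most
$$KJ^2\big(e^{-s\ell/10}+e^{-p/2}+e^{-s\ell/2}\big)\le0.01 .$$

We use the interpolation theorem of Taylor et al. (2017). Finitely many points $x_i$, values $h_i$ and gradients $v_i$ are interpolated by a convex $L'$-smooth function on $\mathbb R^p$ if and only if
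$$h_j-h_i-\langle v_i,x_j-x_i\rangle\ge\frac{\|v_i-v_j\|^2}{2L'}\qquad\text{for all }i,j .$$
For a good list, take $x_i=w^i$, $h_i=\|w^i\|^2/2$, $v_i=w^i+u^i$ and $L'=\kappa-1$. Write $\Delta=w^j-w^i$. Since $\sigma_u^2\ell\le0.0015$, the left side is
$$\tfrac12\|\Delta\|^2-\langle u^i,\Delta\rangle\ge\tfrac14\|\Delta\|^2 .$$
For the right side,
$$\|v_i-v_j\|^2\le2\|\Delta\|^2+32\sigma_u^2p\le(2+0.192\kappa)\|\Delta\|^2\le\tfrac12(\kappa-1)\|\Delta\|^2 .$$
So an interpolant $F_k$ exists. For a list that is not good, let $F_k=0$. Client $k$ uses
$$\mathcal L_k(x)=\tfrac12\|x\|^2+F_k(x)-2K\langle X_k,x\rangle ,$$
which is $1$-strongly convex and $\kappa$-smooth.

Under $\mathbb P_1$, if $w$ is regular and all lists are good, then
$$\sum_k\nabla\mathcal L_k(w)=2Kw+2K\nu-2K(w+\nu)=0 .$$
A successful protocol, with suitably fixed coins, therefore satisfies
$$\mathbb P_1\big(w\text{ regular},\ \|\hat w-w\|\le\sqrt s/6\big)\ge0.6. \tag{9}$$

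**Step 2: a typical list entry barely affects the transcript.** Given $X_k$, consider the probability that client $k$'s input is consistent with a transcript $\omega$. Let $\Lambda_k(\omega,X_k;w,u)$ be this probability when $(w,u)$ is planted, divided by the same probability for an unplanted list. By the rectangle property, the total variation distance between the two laws of $(w,X_1,X_2,U_1,\dots,U_K,\Pi)$ is
$$\mathrm{TV}=\mathbb E_0\Big(1-\prod_k\Lambda_k(\Pi,X_k;w,U_k)\Big)_+ .$$

Fix $k$. Put $i=2$ if $k=2$ and $i=1$ otherwise, so that $Y_i$ determines $(\Pi,X_k)$. Under $\mathbb P_0$, the function $\Lambda_k(\Pi,X_k;\cdot)$ is the average of the posterior densities of the $J$ entries of list $k$ given $Y_i$. The entries are independent, so
$$\sum_jI(\text{entry }j;Y_i)\le I(\text{list }k;Y_i)\le B .$$
Let $\varphi_k(Y_i,w,u)=(1-\Lambda_k)_+$. The function $(1-x)_+^2$ is convex and is at most $2(x\log x-x+1)$. Hence, for an independent prior sample $(w',u')$,
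$$\mathbb E_0\,\varphi_k(Y_i,w',u')^2\le2B/J. \tag{10}$$

**Step 3: the planted entry is nearly typical.** Let $\mathcal G$ be the event that none of the four densities in Lemma B.3 exceeds its threshold. Then $\mathbb P_0(\mathcal G)\ge0.96$.

Given $(Y_i,w)$, let $\tilde f=f_i'\mathbf 1\{f_i'\le e^{100(B+2)}\}$. Under $\mathbb P_0$, the vector $U_k$ is independent of $(Y_i,w)$ given $\nu$. After this truncation, its density relative to its prior is therefore $u\mapsto\mathbb E[\tilde f(\nu)\mid U_k=u]$, where the expectation is under the prior.

Gaussian hypercontractivity (Nelson, 1973) states that conditional expectation between $\vartheta$-correlated Gaussian vectors is a contraction from $L^{1+\vartheta^2}$ to $L^2$. Since $\tilde f$ has mean at most one, the density above has $L^2$ norm at most
$$\|\tilde f\|_{1+\vartheta^2}\le e^{100(B+2)\vartheta^2}.$$
Use the bound on $f_i$, then the Cauchy–Schwarz inequality in $u$, and then (10):
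$$\mathbb E_0\big[\varphi_k(Y_i,w,U_k)\mathbf 1_{\mathcal G}\big]\le e^{s\ell/200}\,e^{100(B+2)/\sqrt\kappa}\sqrt{2B/J}.$$

We have $(1-\prod_k\Lambda_k)_+\le\sum_k(1-\Lambda_k)_+$. Also $100(B+2)/\sqrt\kappa\le s\ell/1000$ and $K\sqrt{2B}\le p^2\le e^{s\ell/500}$. Therefore
$$\mathrm{TV}\le0.04+\exp\Big(s\ell\big(\tfrac1{200}+\tfrac1{1000}+\tfrac1{500}-\tfrac1{80}\big)\Big)\le0.05 .$$
By (8), the event in (9) has $\mathbb P_0$-probability at most $0.03$. Its $\mathbb P_1$-probability is then at most $0.08$, a contradiction. ∎

### B.5 Proof of Theorem 4.2

For a small constant $c_2$, let
$$\alpha^2=c_2\kappa s/p\le c_2,\qquad \varsigma^2=\frac{\alpha^2}{16\log p},\qquad \theta=\kappa/8 .$$
If $B<s\kappa/(C\log p)$, Lemma B.3 applies. With probability at least $0.98$, the vector $w$ is regular and $\|\nu\|_\infty\le\alpha$.

Choose a $C^2$ function $h$ on $\mathbb R$ with $0\le h''\le\theta$, $|h'|\le3\alpha$, and $h'(x)=\theta x$ for $|x|\le2\alpha/\theta$. Put $F(x)=\sum_jh(x_j)$. The null losses are
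$$\mathcal L_k(x)=\|x\|^2+F(x)-2K\langle X_k,x\rangle .$$

On the event above, the planted losses replace $F$ by
$$\tilde F(x)=F\big(x+2\chi(x)\nu/\theta\big)-\chi(x)\langle v,x-w\rangle,$$
where
$$\chi(x)=\big(1-36\|x-w\|^2/s\big)_+^3,\qquad v=\nabla F(w+2\nu/\theta)-2\nu .$$
The vector $v$ vanishes outside the support of $w$, so $\|v\|\le5\alpha\sqrt s$. Since $\chi(w)=1$ and $\nabla\chi(w)=0$, we have $\nabla\tilde F(w)=2\nu$. The gradients of the planted losses therefore sum to zero at $w$.

Next we check the curvature. We have $\|\nabla\chi\|\lesssim s^{-1/2}$ and $\|\nabla^2\chi\|_{\rm op}\lesssim s^{-1}$. With $P=I+(2/\theta)\nu\nabla\chi^\top$,
$$\nabla^2\tilde F=P^\top(\nabla^2F)P+\frac2\theta\langle\nabla F,\nu\rangle\nabla^2\chi-\nabla^2\big(\chi\,\langle v,x-w\rangle\big).$$
The three terms are bounded as follows.

- Since $\|P-I\|_{\rm op}\lesssim\sqrt{c_2/\kappa}$, the first lies between $0$ and $4\theta I=\kappa I/2$.
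- The second has norm $O(\alpha^2p/(\kappa s))=O(c_2)$.
- The third has norm $O(\|v\|/\sqrt s)=O(\sqrt{c_2})$.

For small $c_2$, the planted losses thus have Hessians between $I$ and $\kappa I$. They form a valid instance, so a successful protocol with suitably fixed coins finds $w$ to within $\sqrt s/6$, on this event, with probability at least $0.6$.

The null and planted losses agree outside the ball of radius $\sqrt s/6$ around $w$. The two executions are identical until a query enters that ball. Success on the planted instance therefore implies that some query or the output of the *null* execution lies in the ball.

In the null execution, the queries of client 2 are determined by $Y_2$. All other queries and the output are determined by $Y_1$. There are at most $Ke^{s\ell/100}+1\le e^{s\ell/50}$ such points. By (8), the probability is at most $0.03$, a contradiction. ∎

## C One-Step Induction Relation

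**Lemma C.1.** *Drop the index $k$, and let $\mathcal N$ be $h$-stable. Put $u=\operatorname{Prox}(z)$, $z^+=z-v-t\xi$ and $u^+=\operatorname{Prox}(z^+)$.*

1. *$\mathcal E(z)\ge\|u-u^*\|^2+\tfrac12\big(\mathcal N^\circ(u)-\mathcal N^\circ(u^*)\big)^2$.*
2. *For any $v$, possibly dependent on $\xi$,*
$$\mathbb E\mathcal E(z^+)\le\mathcal E(z)+\mathbb E\big[-\langle v,u-u^*\rangle+\tfrac14\|v\|^2\big]+\frac{t^2h\upsilon^2}{2m}.$$
3. *For deterministic $v$,*
$$\mathbb E\mathcal E(z^+)\le\mathcal E(z)-\mathbb E\big[\langle v,u^+-u^*\rangle+\|u^+-u\|^2\big]+\frac{2t^2h\upsilon^2}{m}.$$

*Proof.* Convex duality gives $u=\nabla\psi^*(z)$ and
$$\psi^*(z)=\min_{z'+z''=z}\big\{\tfrac14\|z'\|^2+\tfrac12\mathcal N(z'')^2\big\}. \tag{11}$$
At the minimum, $z'=2u$ and $\mathcal N(z'')=\mathcal N^\circ(u)$. Part 1 now follows from $\langle z'',u^*\rangle\le\mathcal N(z'')\mathcal N^\circ(u^*)$.

For part 2, evaluate (11) at $z^+$ with the split $(z'-v)+(z''-t\xi)$. Then use stability and $\mathbb E\xi=0$.

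For part 3, the $2$-strong convexity of $\psi$ gives
$$\psi^*(z^+)=\langle z,u^+\rangle-\psi(u^+)-\langle v+t\xi,u^+\rangle\le\psi^*(z)-\|u^+-u\|^2-\langle v+t\xi,u^+\rangle .$$
By convexity of $\psi^*$,
$$-\langle t\xi,u^+\rangle\le\psi^*(z-v-2t\xi)-\psi^*(z-v-t\xi).$$
By (11) and stability, the first term on the right has expectation at most $\psi^*(z-v)+2t^2h\upsilon^2/m$. By Jensen's inequality, the second has expectation at least $\psi^*(z-v)$. ∎

For the clients in version (C), $\mathcal E(z)=\|z/2-u^*\|^2$ and $t=0$. Part 2 and the bound $\mathcal E(z)\ge\|u-u^*\|^2$ then hold by direct expansion.

### C.1 Deferred Proof of Lemma B.2

By step 4 of the algorithm,
$$\eta(y_k-g_k^*)=\eta(g_k-g_k^*)+x_k-w. \tag{12}$$
Part 1 of Lemma C.1 gives $\eta^2\|y_k-g_k^*\|^2\le\mathcal E_k(z_k)$. Averaging (12) over $k$ proves (4).

**The local step.** Put $\delta=x_k-w^*$ and $\delta'=\nabla\mathcal L_k(x_k)-g_k^*$. Assumption 2 gives both
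$$\langle\delta',\delta\rangle\ge\mu\|\delta\|^2-2\tau_k\mathcal R^2(\delta)\qquad\text{and}\qquad\langle\delta',\delta\rangle\ge\|\delta'\|^2/L .$$
By step 3, $g_k$ is within $\mu\epsilon$ of $\nabla\mathcal L_k(x_k)+\zeta$, where $\zeta$ is a subgradient of the penalty. Convexity of the penalty gives
$$\langle\zeta,\delta\rangle\ge2\tau_k\big(\mathcal R^2(x_k-c)-\mathcal R^2(w^*-c)\big)\ge\tau_k\mathcal R^2(\delta)-4\tau_k\Psi^2V .$$
Average the two bounds on $\langle\delta',\delta\rangle$, add the bound on $\langle\zeta,\delta\rangle$, and use $\epsilon\|\delta\|\le\|\delta\|^2/4+\epsilon^2$. This yields
$$\eta\sum_k\pi_k\langle g_k-g_k^*,x_k-w^*\rangle\ge\frac\gamma4S_t-4\eta\tau\Psi^2V-\gamma\epsilon^2. \tag{13}$$

**The dual updates.** Apply part 3 of Lemma C.1 to $z_0$, with $v=\eta\bar g$ and $t=\eta$. Apply part 2 to each $z_k$, with $v_k=x_k-w^++\beta\eta\bar g$ and $t=\beta\eta$.

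In (A) and (B), the hypothesis on $m$ gives $m\ge32\sqrt{H_0H_1}$. Hence $\beta\le1/4$ and $\beta^2H_1\le H_0$. In (C) the clients' updates have no noise term. In all versions,
$$\mathbb E_t\Phi_{t+1}\le\Phi_t+\mathbb E_t\Big[-W-\|w^+-w\|^2+\frac14\sum_k\pi_k\|v_k\|^2\Big]+\frac{3H_0}m\eta^2\upsilon^2, \tag{14}$$
where
$$W=\eta\langle\bar g,w^+-w^*\rangle+\sum_k\pi_k\langle v_k,\eta(y_k-g_k^*)\rangle .$$

Substitute (12) and put $\bar x=\sum_k\pi_kx_k$. Then
$$\begin{aligned}W={}&\eta\langle g^*,w^+-w^*\rangle+\eta\sum_k\pi_k\langle g_k-g_k^*,x_k-w^*\rangle\\&+\sum_k\pi_k\langle x_k-w^+,x_k-w\rangle+\beta\eta\big\langle\bar g,\ \eta(\bar g-g^*)+\bar x-w\big\rangle .\end{aligned}$$
The second term is bounded by (13). The third equals
$$\tfrac12\sum_k\pi_k\|x_k-w^+\|^2+\tfrac12D_t-\tfrac12\|w^+-w\|^2 .$$
By Young's inequality, the fourth is at least
$$\tfrac12\beta\eta^2\|\bar g\|^2-\beta\eta^2G^2-\tfrac14D_t .$$
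Also $\frac14\|v_k\|^2\le\frac12\|x_k-w^+\|^2+\frac18\beta\eta^2\|\bar g\|^2$. Inserting these bounds in (14) gives
$$\begin{aligned}\mathbb E_t\Phi_{t+1}\le{}&\Phi_t-\frac\gamma4S_t-\frac14D_t+\Big(\frac{3H_0}m-\frac{3\beta}8\Big)\eta^2\|\bar g\|^2+\beta\eta^2G^2\\&+4\eta\tau\Psi^2V+2\gamma\epsilon^2-\eta\,\mathbb E_t\langle g^*,w^+-w^*\rangle .\end{aligned} \tag{15}$$

In (A) and (B), the coefficient of $\|\bar g\|^2$ is zero, because $\beta=8H_0/m$. This is where private decoding pays for the sketch noise.

In (C), the hypothesis gives $m\ge72H_0T$. By (4), the $\|\bar g\|^2$ term is then at most $\Phi_t/T+D_t/8+9H_0\eta^2G^2/m$.

**The residual gradient.** Part 1 of Lemma C.1 gives
$$\mathcal N_0^\circ(w^+-w^*)\le\sqrt{2\Phi_{t+1}}+2\sqrt{2V}.$$
By Young's inequality,
$$\eta|\langle g^*,w^+-w^*\rangle|\le\frac{\Phi_{t+1}}{2T}+\frac VT+3T\eta^2\mathcal N_0(g^*)^2 .$$
Substituting this into (15) proves (5). ∎

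## D Proof of Lemma B.3

By symmetry, take $i=1$. Let $P(a,b)$ be the law of $\Pi$ when $X_1\sim N(a,\varsigma^2I)$ and $X_2\sim N(b,\varsigma^2I)$ are independent. Define the Hellinger distance by $\mathsf h^2(P,P')=1-\sum_\omega\sqrt{P_\omega P'_\omega}$, so that $\mathrm{TV}\le\sqrt2\,\mathsf h$.

By the rectangle property, $P(a,b)_\omega$ is a function of $a$ times a function of $b$. The AM–GM inequality then gives the following inequality of Bar-Yossef et al. (2004):
$$\mathsf h^2\big(P(a,b),P(a,b')\big)+\mathsf h^2\big(P(a',b),P(a',b')\big)\le2\,\mathsf h^2\big(P(a,b),P(a',b')\big). \tag{16}$$

**Fisher information.** Let $\mathbf e_j$ be the $j$-th coordinate vector. Let $\mathcal I_j(a,b)$ be the Fisher information of $t\mapsto P(a-t\mathbf e_j,b+t\mathbf e_j)$ at $t=0$. Then
$$\mathcal I_j=\varsigma^{-4}\,\mathbb E\big(\mathbb E[(\nu_2-\nu_1)_j\mid\Pi]\big)^2\le2/\varsigma^2 .$$
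A distribution with mean $x$ has relative entropy at least $\|x\|^2/(4\varsigma^2)$ from $N(0,2\varsigma^2I)$. Therefore
$$\sum_j\mathcal I_j(a,b)\le4\varsigma^{-2}I(\nu_2-\nu_1;\Pi)\le8B/\varsigma^2. \tag{17}$$
For the last inequality, condition on the independent private variables. At most $2^{2B}$ transcripts then remain.

The squared Hellinger distance between the ends of a path on $[0,1]$ is at most $1/8$ of the integrated Fisher information. Combining this with (16) gives
$$\mathrm{TV}^2\big(P(a,b),P(a,b+\mathbf e_j)\big)\le\int_0^1\mathcal I_j(a-t\mathbf e_j,b+t\mathbf e_j)\,dt. \tag{18}$$

**Information about $w$.** Given the other coordinates $w_{-j}$, compare the laws of $Y_1$ for $w_j=0$ and $w_j=1$. Let $\delta_j$ be their total variation distance, averaged over $w_{-j}$.

Put $a=w/2+Z$ and $b=w-a$. Changing $w_j$ from $0$ to $1$ changes the law of $a$ by at most $1/\Theta$ in total variation. For fixed $a$, it replaces $b$ by $b+\mathbf e_j$. By the rectangle property, the likelihood ratio of this second change depends on $(\Pi,X_1)$ only through $\Pi$. So (18) bounds its effect on $Y_1$.

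The path in (18) is a shift of $Z$, which changes the expectation of $\mathcal I_j$ by at most $2/(\varsigma^2\Theta)$. Conditioning on $w_j=0$ at most doubles that expectation. By (17) and Jensen's inequality,
$$\bar\delta:=\frac1p\sum_j\delta_j\le\frac1\Theta+\Big(\frac{16B}{p\varsigma^2}+\frac2{\varsigma^2\Theta}\Big)^{1/2}.$$
For small $c_1$ and large $\Theta$, this is at most $1/40000$.

A binary-input channel whose output laws are at total variation distance $\delta$ can be simulated from an erasure channel that reveals the input with probability $\delta$. The coordinates of $w$ are independent, and each has entropy at most $(s/2p)\log(2ep/s)\le s\ell/p$. Hence
$$I(w;Y_1)\le\sum_jI(w_j;Y_1\mid w_{-j})\le\bar\delta\,s\ell .$$

**Information about $\nu$.** Given $X_1$ and the private variables, at most $2^B$ transcripts are possible. For large $\Theta$,
$$I(\nu;Y_1\mid w)=I(\nu;X_1\mid w)+I(\nu;\Pi\mid X_1,w)\le\frac p2\log\Big(1+\frac{\varsigma^2}{\Theta^2}\Big)+B\le B+1 .$$

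The positive part of a log posterior density has expectation at most the corresponding mutual information plus one. Markov's inequality bounds the two probabilities in the lemma by
$$\frac{\bar\delta s\ell+1}{s\ell/200}\le0.01\qquad\text{and}\qquad\frac{B+2}{100(B+2)}=0.01,$$
respectively. ∎
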